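# Convex empirical risk minimization with many indices: A logarithmic barrier and a matching upper bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Asgari, Montanari and Saeed characterize the minimizer of a convex empirical risk over $\Theta\in\mathbb R^{d\times k}$, for Gaussian data with $n\asymp d$ and a bounded number $k$ of indices. We determine how accurate this characterization can be when $k$ is unrestricted.

We construct smooth, strongly convex losses with $k\le n^{1+o(1)}$ for which the predicted training error per index is off by $(\log n)^{-1-o(1)}$. Hence no polynomial rate holds uniformly in $k$. The exponent is exact: for ridge-regularized convex losses with bounded Hessian, the discrepancy is $O(\log\log n/\log n)$ per index, however large $k$ is. Without convexity, it can remain of order one at $k=O(n\log n)$.

## 1 Introduction

Exact asymptotics for multi-index empirical risk minimization are proved by sending $n,d\to\infty$ with $k$ fixed. This is Assumption 1 of Asgari, Montanari and Saeed [AMS25]. Their formulas make sense for every $k$, and the number of classes, tasks or neurons in a model is often large. We ask how far the results can be improved in this respect: what is the best error bound that does not depend on $k$?

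### 1.1 Setting

Let $x_i\sim N(0,I_d)$ and $w_i\sim N(0,I_k)$ for $i\le n$, and let $\Theta_0\in\mathbb R^{d\times k}$ have $N(0,1/d)$ entries, all independent. Set $\alpha=n/d$ and

$$\hat R_n(\Theta)=\frac1n\sum_{i=1}^n\ell(\Theta^{\mathsf T}x_i,\Theta_0^{\mathsf T}x_i,w_i)+\frac\lambda2\|\Theta\|_F^2 .$$

A teacher or noise of smaller dimension is obtained by letting $\ell$ ignore some coordinates. For convex $\ell$, the fixed-$k$ theory predicts a value $\mathrm{Risk}(\ell)$ for the minimum. We study

$$\mathrm{Err}_n(\ell)=\frac1k\Big|\mathbb E\min_\Theta\hat R_n(\Theta)-\mathrm{Risk}(\ell)\Big| .$$

The normalization makes a sum of $k$ single-index losses of order one.

### 1.2 Summary of approach and results

The obstruction is sparsity. If each sample activates only a few coordinates of the loss, then about $n$ columns of the minimizer are nonzero. The limit equations instead put Gaussian noise on all columns. A Lipschitz map can turn $r$ Gaussian coordinates into sparse features of dimension exponential in $r$, at the price of a factor $1/r$ in squared norm. For $r\approx\log n$ this dimension exceeds $n$. Our loss produces the $r$ Gaussian coordinates out of its own estimation noise.

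For the converse, we expand the limiting minimizer over trees. Trees of size larger than $D$ carry squared norm $O(k/D)$. Smaller trees follow their limit laws up to an error $D^{O(D)}n^{-c}$ per index, whatever $k$ is.

**Summary of main results:**

1. There are convex losses with $\mathrm{Err}_n\ge(\log n)^{-1-o(1)}$ (Theorem 1).
2. Under Assumptions 1–3 below, $\mathrm{Err}_n\le C\log\log n/\log n$ for all $k$, and the predicted distributions are valid to the same accuracy (Theorem 2).
3. For non-convex losses the fixed-$k$ asymptotics are not uniform in $k$ at any rate (Theorem 3).

### 1.3 Related work

The convex multi-index formulas were derived through approximate message passing in [LSG+21, ÇLO24] and through the Kac–Rice formula in [AMS25]. All three keep $k$ fixed, as do the recent non-convex analyses [MS26, MBB26]. For $k=1$, finite-sample versions with polynomial rates are known, for example for the Lasso [MM21]. In Bayesian matrix estimation, finite-rank formulas have been extended to slowly growing rank [BKR24]. We know of no earlier lower bound on the uniform accuracy of these formulas. The closest analogue is Zhai's lower bound in the high-dimensional central limit theorem [Zha18], which also exploits the thin support of a finite sum.

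The tree basis and its Gaussian limit are due to Jones and Pesenti [JP24]; see also [BLM15, MW22]. We add tensor-valued noise and control the dependence on $k$. The contraction in Appendix A adapts [Bol14, ÇLO24]. The bound on tensor networks follows an idea of Mingo and Speicher [MS12], and related conditions appear in [LWF25]. We also use Stein kernels as in [LNP15], and an entropy–transport argument in the spirit of [MZ22].

### Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|y\|=(\mathbb E|y|^2)^{1/2}$. The tensor of $p$-th derivatives of $F$ is $\nabla^pF$. Constants $c,C>0$ depend only on the constant $L$ below, unless a subscript says otherwise. They never depend on $k$.

## 2 Main results I: Convex losses

### 2.1 Definitions

Given $k\times k$ matrices $K\succeq0$, $M$ and $S\succ0$, let $z,v_0,w$ be independent centered Gaussian vectors with covariances $K^2,I,I$. Set

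$$g=z+Mv_0,\qquad v=\arg\min_x\Big\{\tfrac12(x-g)^{\mathsf T}S^{-1}(x-g)+\ell(x,v_0,w)\Big\},$$

$$u=F(g,v_0,w):=S^{-1}(g-v)=\nabla_v\ell(v,v_0,w).$$

With $T=\mathbb E\,\partial_gF$, $T_0=\mathbb E\,\partial_{v_0}F$ and $Q=\mathbb E\,uu^{\mathsf T}$, the fixed point equations are

$$S^{-1}=\alpha(\lambda I+T),\qquad M=-\alpha ST_0,\qquad K^2=\alpha SQS.\tag{1}$$

By Stein's lemma they imply $\mathbb E[u(v,v_0)^{\mathsf T}]=-\lambda(K^2+MM^{\mathsf T},M)$. Together with the last equation in (1), this is the critical point optimality condition of [AMS25, Definition 1]. The predictions are

$$\mu^{\rm opt}=\mathrm{Law}(g,v_0),\qquad\nu^{\rm opt}=\mathrm{Law}(v,v_0,w),\qquad\mathrm{Risk}(\ell)=\mathbb E\,\ell(v,v_0,w)+\tfrac\lambda2\|g\|^2 .$$

Lemma 1 shows that (1) has a solution and that the predictions do not depend on its choice.

### 2.2 Assumptions

Fix $L\ge1$.

**Assumption 1** (Regime). $\alpha,\lambda\in[1/L,L]$. The integer $k$ is arbitrary.

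**Assumption 2** (Loss). $\ell\in C^2(\mathbb R^{3k})$, with $\|\nabla^2\ell\|_{\rm op}\le L$ and $|\nabla\ell(0)|\le L\sqrt k$.

**Assumption 3** (Convexity). $\ell(v,v_0,w)$ is convex in $v$.

### 2.3 The optimal uniform rate

**Theorem 1** (Lower bound). *For every $\delta>0$ there is $n_0(\delta,L)$ such that the following holds for $n\ge n_0$ under Assumption 1. There exist $k\le n^{1+\delta}$ and a smooth, strongly convex loss $\ell=\ell(v)$ satisfying Assumption 2, with*

$$\mathrm{Err}_n(\ell)\ge(\log n)^{-1-\delta}.$$

**Theorem 2** (Upper bound). *Under Assumptions 1–3, let $\hat\Theta$ minimize $\hat R_n$. Let $\mu_n$ be the law of a row of $\sqrt d\,[\hat\Theta,\Theta_0]$, and let $\nu_n$ be the law of $(\hat\Theta^{\mathsf T}x_1,\Theta_0^{\mathsf T}x_1,w_1)$. For $n\ge n_0(L)$ and every $k$,*

$$\mathrm{Err}_n(\ell)+\frac1kW_2^2(\mu_n,\mu^{\rm opt})+\frac1kW_2^2(\nu_n,\nu^{\rm opt})\le C\,\frac{\log\log n}{\log n}.$$

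Together the two theorems give

$$\sup_{k,\ \ell}\ \mathrm{Err}_n(\ell)=(\log n)^{-1+o(1)} .$$

Equivalently, the sample size that guarantees accuracy $\varepsilon$ for all $k$ is $\exp(\varepsilon^{-1+o(1)})$.

**Remark 1** (Normalization). For losses of $v$ alone, the factor $k$ is only a choice of units. If $\ell(v)=k\,h(v/\sqrt k)$, then $\mathrm{Err}_n(\ell)$ is the unnormalized error for the loss $h$. So $(\log n)^{-1+o(1)}$ is also the worst absolute error over all $h$ with $|\nabla h(0)|\le1$ and $0\preceq\nabla^2h\preceq I$.

**Remark 2** (Scope). Theorem 2 requires $\lambda>0$, a Gaussian teacher, and smooth dependence on Gaussian noise. It does not cover one-hot labels. It concerns the law of one row because, for $k\gg\log n$, even $n$ independent samples need not approximate their law in $W_2$. Theorem 1 uses neither teacher nor noise, so it applies to every larger class of models.

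## 3 Main results II: Non-convex losses

**Theorem 3.** *Let $\lambda=1$. There are absolute constants $\alpha\in\mathbb N$ and $L$ such that, for all large $n=\alpha d$, there exist $k\le Ln\log n$ and a smooth loss $\ell=\ell(v)$ satisfying Assumption 2, with*

$$\mathbb E\min\hat R_n\le-0.4\,k,\qquad\liminf_{n'\to\infty}\mathbb E\min\hat R_{n'}\ge-0.1\,k .$$

*In the limit, $k$, $\ell$ and the ratio $n'/d'=\alpha$ are held fixed.*

Thus Assumption 3 cannot be dropped from Theorem 2, whatever fixed-$k$ limit replaces $\mathrm{Risk}(\ell)$.

## 4 The logarithmic barrier: Proof of Theorem 1

### 4.1 A limit problem indexed by trees

We first realize $\mathrm{Risk}(\ell)$ as the minimum of a strongly convex functional.

A *tree* is a finite rooted tree whose vertices alternate between types $\mathrm s$ (sample) and $\mathrm f$ (feature) and may carry *legs* (half-edges). Its size $|\tau|$ is the number of edges plus the number of legs. Let $\tau^+$ be $\tau$ with a new root attached to the old one. Trees of this form are *planted*. A *branch* is a planted tree or a single vertex with one leg. Every tree is obtained by gluing its branches at the root.

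Isomorphisms preserve roots and types, and also map legs to legs. Let $a(\tau)$ be $\alpha$ raised to the number of non-root vertices of type $\mathrm s$.

For each root type, take centered jointly Gaussian tensors $\xi_\beta$, indexed by branches, with one index in $[k]$ per leg and covariance

$$\mathbb E[\xi_\tau\otimes\xi_{\tau'}]=a(\tau)\sum_{\phi:\tau\cong\tau'}\delta_\phi .\tag{2}$$

Here $\delta_\phi$ identifies the index of each leg with that of its image. For a general tree, let $\xi_\tau$ be the Wick product of the tensors of its branches, the empty product being $1$. By Wick's formula, (2) holds for all trees.

The entries of the $\xi_\tau$ span the spaces $\mathcal H_{\rm s},\mathcal H_{\rm f}$ of square-integrable functions of these Gaussians. Each such function has an orthogonal expansion over isomorphism classes,

$$y=\sum_\tau Z_\tau\xi_\tau,\qquad Z_\tau=\frac{\mathbb E[y\otimes\xi_\tau]}{a(\tau)\,|\mathrm{Aut}\,\tau|},\tag{3}$$

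where $Z_\tau\xi_\tau$ denotes contraction over the legs. Let $\Pi_D$ keep the terms with $|\tau|\le D$.

Set $c_*=1$ on $\mathcal H_{\rm f}$ and $c_*=\alpha$ on $\mathcal H_{\rm s}$. The map $\xi_\tau\mapsto\xi_{\tau^+}$ extends to a linear map $y\mapsto y^+$ between the two spaces, with $\|y^+\|^2=c_*\|y\|^2$. Its range is the Gaussian space spanned by the planted trees. Define $y^-$ by requiring $(y^-)^+$ to be the projection of $y$ on the planted space. Put

$$\mathcal Ay=y^++c_*y^-,\qquad Jy=y^{++}.$$

These bounded operators act coordinatewise on vectors. The adjoint of $\mathcal A:\mathcal H_{\rm f}\to\mathcal H_{\rm s}$ is $\alpha^{-1}\mathcal A$.

Let $w\in\mathcal H_{\rm s}^k$ and $t_0\in\mathcal H_{\rm f}^k$ be the one-leg branches, and set $v_0=t_0^+$. For $y\in\mathcal H_{\rm s}^k$, the vector $Jy$ is $N(0,\alpha\,\mathbb Eyy^{\mathsf T})$ and is independent of $(v_0,w)$. Consider the $\lambda$-strongly convex functional

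$$\mathcal R(b)=\mathbb E\,\ell(\mathcal Ab,v_0,w)+\tfrac\lambda2\|b\|^2,\qquad b\in\mathcal H^k_{\rm f}.$$

Its gradient is $\alpha^{-1}\mathcal A\nabla_v\ell(\mathcal Ab,v_0,w)+\lambda b$.

**Lemma 1.** *Under Assumptions 1–3, the equations (1) have a solution. For any solution, $z$ can be realized in $\mathcal H_{\rm s}^k$ so that $z=-SJu$. Then $b=Mt_0-Su^+$ minimizes $\mathcal R$, and*

$$b^+=g,\qquad\mathcal Ab=v,\qquad\mathrm{Law}(b,t_0)=\mu^{\rm opt},\qquad\min\mathcal R=\mathrm{Risk}(\ell).$$

*Moreover $\|b\|^2+\|u\|^2\le Ck$ and $\|u-\Pi_Du\|^2\le Ck/D$ for all $D\ge1$.*

The proof is in Appendix A.

### 4.2 Spread losses and sparse features

By Remark 1, it suffices to find a strongly convex $h$ with $\nabla^2h\preceq I$ and $|\nabla h(0)|\le1$ whose unnormalized error is large. We may assume $\delta\le1$. Fix an integer $p>21/\delta$, take $n$ large, and set

$$q=\lceil(\log n)^{1/p}\rceil,\qquad\varepsilon=q^{-2},\qquad s=1/(\alpha\lambda).$$

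Every loss constructed below satisfies $\|\nabla^2h-\varepsilon I\|_{\rm op}\le5\varepsilon/8$. Let $b,g,v$ be the vectors that Lemma 1 associates with $h$. Then $v$ is a function of $g$, and stationarity of $\mathcal R$ gives

$$v=-s\,\mathcal A^2\nabla h(v).\tag{4}$$

**Definition 1.** A loss $h$ on $\mathbb R^k$ is *$(r,\sigma)$-spread* if there is $O\in\mathbb R^{r\times k}$ with orthonormal rows such that

$$\|Ov/\sigma-\zeta-y_0\|\le\sqrt r/(3q)$$

for some $\zeta\sim N(0,I_r)$ and some $y_0$ independent of $\zeta$, possibly on a larger probability space.

The starting point is $h_0(v)=\varepsilon v^2/2+v/2$ on $\mathbb R$. Since $\mathcal A^21=J1+1$, (4) gives $\|v+\frac s2(J1+1)\|\le C\varepsilon$. So $h_0$ is $(1,\sigma_0)$-spread with $\sigma_0=s\sqrt\alpha/2$.

Fix a smooth $\chi$ supported in $[-1,1]$ with $\sum_{l\in\mathbb Z}\chi(x-l)^2=1$. Define $\varphi:\mathbb R\to\mathbb R^q$ and $\Phi:\mathbb R^r\to\mathbb R^m$, where $m=q^r$, by

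$$\varphi_a(x)=\sum_{l\equiv a\ ({\rm mod}\ q)}\chi(qx-l),\qquad\Phi(x)=\varphi(x_1)\otimes\cdots\otimes\varphi(x_r).$$

This map has three properties.

- $|\Phi(x)|=1$, and at most $2^r$ coordinates of $\Phi(x)$ are nonzero.
- If $\Phi_a(x)\ne0$, then $x$ is within $\sqrt r/q$ of $a/q$ modulo $\mathbb Z^r$.
- $|\partial_e\Phi|\le Cq$ and $|\partial_e^2\Phi|\le Cq^2$ for unit vectors $e$, with $C$ independent of $r$.

The last property holds because $\langle\varphi,\varphi'\rangle=0$. Terms in which different sets of factors are differentiated once are therefore orthogonal. The terms containing $\varphi''$ have coefficients $e_j^2$, which sum to one.

### 4.3 The extension step

Given an $(r,\sigma)$-spread loss $h$, define its *extension* on $\mathbb R^k\times\mathbb R^m$ by

$$h'(v,y)=h(v)+\frac\varepsilon2|y|^2+\kappa\,\frac{\langle y,\Phi(Ov/\sigma)\rangle}{\sqrt{1+q^2|y|^2/\sigma^2}},\qquad\kappa=\frac{c_0\,\varepsilon\sigma}{q}.\tag{5}$$

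The Hessian of the last term has norm at most $C\kappa q/\sigma$. We fix the absolute constant $c_0\le1$ so that this is at most $\varepsilon/8$. Note that $\nabla h'(v,0)=(\nabla h(v),\kappa\Phi(Ov/\sigma))$.

**Lemma 2.** *Suppose $k\le N:=(q/20)^r/9$. Let $\tilde h$ be any convex loss with $\nabla^2\tilde h\preceq2\varepsilon I$ whose gradient agrees with that of $h'$ on $\{y=0\}$. Let $y$ be the last $m$ coordinates of the vector $v$ associated with $\tilde h$. Then*

$$\|y-s\kappa\sqrt\alpha\,\gamma-y_1\|\le C\varepsilon\kappa,\tag{6}$$

*where $\gamma\sim N(0,\Sigma)$ is independent of $y_1$, and*

$$\tfrac79\le\operatorname{Tr}\Sigma\le1,\qquad\operatorname{Tr}(P\Sigma)\le\tfrac29\ \text{ for every orthogonal projection }P\text{ of rank at most }N.\tag{7}$$

*If $m/q\le r'\le N$, then $h'$ is $(r',\sigma')$-spread with $\sigma'=s\kappa\sqrt{\alpha/(2m)}$.*

*Proof.* Let $b,g,v$ be associated with $h$, and write $\Phi=\Phi(Ov/\sigma)$.

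**Step 1: Linearization.** At $(b,0)$, the functional for $\tilde h$ has gradient $(0,\kappa\mathcal A\Phi/\alpha)$. By strong convexity, its minimizer is within $C\kappa$ of $(b,0)$. Apply (4) to $\tilde h$, whose gradient is $2\varepsilon$-Lipschitz. This gives

$$\|y+s\kappa\mathcal A^2\Phi\|\le C\varepsilon\kappa .$$

**Step 2: The Gaussian part.** Since $\Phi$ is a function of $g=b^+$, its projection on the planted space is $Bg$ for some matrix $B$. Hence $\Phi^-=Bb$ and

$$\mathcal A^2\Phi=J\Phi+\Phi+\alpha Bv .$$

Put $\sqrt\alpha\,\gamma=\mathbb E[J\Phi\mid g]-J\Phi$. This vector is Gaussian and independent of $g$, and the remaining terms are functions of $g$. This proves (6). Also $\Sigma=\mathbb E\Phi\Phi^{\mathsf T}-\Sigma'$, where $\Sigma'\succeq0$ has rank at most $k$.

**Step 3: Anti-concentration.** The event $E=\{|Ov/\sigma-\zeta-y_0|\le\sqrt r/q\}$ has probability at least $8/9$. On $E$, the condition $\Phi_a\ne0$ places $\zeta+y_0$ in a fixed ball of radius $2\sqrt r/q$ modulo $\mathbb Z^r$. This ball has volume at most $(10/q)^r$, and $\zeta+y_0$ has density at most $2^r$ on the torus. Therefore

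$$\mathbb P(\Phi_a\ne0,\,E)\le(20/q)^r=1/(9N).$$

Since $\langle x,\Phi\rangle^2\le\sum_ax_a^2\mathbf 1\{\Phi_a\neq0\}$, it follows that $\mathbb E[\Phi\Phi^{\mathsf T}\mathbf 1_E]\preceq I/(9N)$. The event $E^c$ contributes trace at most $1/9$. Thus $\operatorname{Tr}(P\,\mathbb E\Phi\Phi^{\mathsf T})\le2/9$ whenever $P$ has rank at most $N$. Projecting on the range of $\Sigma'$ gives $\operatorname{Tr}\Sigma'\le2/9$, and (7) follows.

**Step 4: Spreadness.** By (7), the eigenvalues of $\Sigma$ beyond the top $r'$ sum to at least $5/9$. So each of the top $r'$ exceeds $1/(2m)$. Let the corresponding eigenvectors be the rows of $O'$. By (6), $O'y/\sigma'$ is a standard Gaussian vector plus an independent vector, up to an error $C\varepsilon\sqrt m$. Since $m\le qr'$ and $\varepsilon=q^{-2}$, this error is at most $\sqrt{r'}/(3q)$ for large $q$. ∎

### 4.4 Completing the proof

Let $r=\lceil(1+\delta/2)\log n/\log q\rceil$. For large $n$ we have $q^{p-1}\le r\le(q/20)^p/9$. We extend three times.

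1. From $h_0$, with $m=q$, we obtain a $(p,\sigma_1)$-spread loss $h_1$.
2. From $h_1$, with $m=q^p$, we obtain an $(r,\sigma_2)$-spread loss $h_2$.
3. From $h_2$, with $m=q^r$, we obtain a loss $h_3$.

The hypotheses of Lemma 2 hold at each step. The final dimension is $k=1+q+q^p+q^r\le n^{1+\delta}$, and $|\nabla h_3(0)|\le1$. From now on $\kappa,N,O,\Phi$ refer to the third step. The recursions for $\kappa$ and $\sigma$ give

$$\sigma_1^2\asymp q^{-7},\qquad\sigma_2^2\asymp q^{-13-p},\qquad\kappa^2\asymp q^{-19-p}.$$

We compare $h_3$ with

$$h_4=h_3+\frac\varepsilon8\psi(y),\qquad\psi(y)=\sum_{a}\frac{y_a^2}{1+y_a^2/t^2},\qquad t^2=\frac{\kappa^2}N ,$$

where $y$ is the last block of coordinates. Here $\|\nabla^2\psi\|_{\rm op}\le2$ and $\nabla\psi(0)=0$, so Lemma 2 applies to $\tilde h=h_4$.

**The predictions differ.** At most $N$ coordinates have $\Sigma_{aa}>1/N$. By (7), the others satisfy $\sum_a\Sigma_{aa}\ge5/9$. In each of these, $s\kappa\sqrt\alpha\,\gamma_a$ has variance at most $Ct^2$.

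Each summand of $\psi$ is even and increasing in $|y_a|$, so its expectation under a Gaussian of given variance is smallest at mean zero. Conditioning on $y_1$, we obtain

$$\mathbb E\,\psi(s\kappa\sqrt\alpha\,\gamma+y_1)\ge c\kappa^2 .$$

Since $\sqrt\psi$ is $1$-Lipschitz, (6) gives $\mathbb E\psi(y)\ge c\kappa^2$ at the minimizer for $h_4$. By Lemma 1,

$$\mathrm{Risk}(h_4)\ge\mathrm{Risk}(h_3)+c\,\varepsilon\kappa^2 .\tag{8}$$

**The empirical minima nearly agree.** Fix any data. Let $\hat\Theta$ minimize the empirical risk for $h_3$, and write $\hat\Theta^{\mathsf T}x_i=(v_i,y_i)$. Call $a$ *unused* if $\Phi_a(Ov_i/\sigma_2)=0$ for all $i$. All but at most $n2^r$ coordinates are unused.

For unused $a$, differentiating (5) gives $\partial_{y_a}h_3(v_i,y_i)=e_iy_{ia}$ with $e_i\ge\varepsilon-\kappa q/\sigma_2\ge0$. Stationarity in the corresponding column $\theta_a$ yields

$$0=\frac1n\sum_ie_iy_{ia}^2+\lambda|\theta_a|^2,$$

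so $\theta_a=0$. Since $40^r=n^{o(1)}$, it follows that

$$\psi(y_i)\le n2^rt^2=9\kappa^2n(40/q)^r\le\kappa^2n^{-\delta/2+o(1)} .$$

The empirical minimum for $h_4$ therefore exceeds the one for $h_3$ by $o(\varepsilon\kappa^2)$.

Comparing with (8), one of $h_3,h_4$ has error at least

$$c\,\varepsilon\kappa^2\ge c\,q^{-21-p}\ge c_p(\log n)^{-1-21/p}\ge(\log n)^{-1-\delta}.\qquad∎$$

## 5 The matching upper bound: Proof of Theorem 2

Let $D=\lfloor c\log n/\log\log n\rfloor$. The symbol $\Lambda$ denotes any quantity bounded by $D^{CD}$. We choose $c$ small enough that every $\Lambda$ below is at most $n^{1/20}$.

### 5.1 Smoothing and truncation

Convolve $\ell$ with $N(0,D^{-2}I_{3k})$. This changes $\ell$ by $O(k/D^2)$ and $\nabla\ell$ by $O(\sqrt k/D)$, uniformly. By strong convexity, the minima of $\hat R_n$ and $\mathcal R$ change by $O(k/D^2)$, and the minimizers and fitted values move by $O(\sqrt k/D)$ in $L^2$. We may therefore assume that $\ell$ has been smoothed in this way, at the cost of enlarging $L$.

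For a tensor $Z$ of order at least two, let $\|Z\|_\flat$ be the largest operator norm among the matrices obtained by splitting its indices into two nonempty groups. For a vector, set $\|Z\|_\flat=|Z|/\sqrt k$. All our indices take at most $3k$ values, so $|Z|\le\sqrt{3k}\,\|Z\|_\flat$.

Call a vector $y=\sum_{|\tau|\le D+2}Z_\tau\xi_\tau$ *tame* if $\|Z_\tau\|_\flat\le D^{C(|\tau|+1)}$ for all $\tau$. The sum has at most $\Lambda$ terms. With $u$ as in Lemma 1, set

$$u_D=\Pi_Du,\qquad b_D=Mt_0-Su_D^+,\qquad g_D=b_D^+,\qquad G_D=(g_D,v_0,w),$$

and let $G=(g,v_0,w)$.

**Lemma 3.** *We have $\|\nabla^pF\|_\flat\le D^{Cp}$ everywhere, for $1\le p\le D+3$. The vectors $u_D$, $\mathcal Au_D$, $b_D$ and $G_D$ are tame.*

The proof is in Appendix B.

### 5.2 Trees at finite sample size

Let $A$ be the symmetric matrix on $[n]\sqcup[d]$ with $A_{ij}=x_{ij}/\sqrt d$ between sample $i$ and feature $j$, and zero diagonal blocks. Set $\omega_i=w_i$ for samples, and let $\omega_j$ be the $j$-th row of $\sqrt d\,\Theta_0$ for features. Define

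$$\xi^n_\tau(i)=\sum_f\ \prod_{xy\in E(\tau)}A_{f(x)f(y)}\ \bigotimes_x\mathrm{He}_{p_x}(\omega_{f(x)}).$$

The sum runs over injective, type-preserving labelings that send the root to $i$. Here $p_x$ is the number of legs at $x$, and $\mathrm{He}_p$ is the Hermite tensor of order $p$. For $y=\sum Z_\tau\xi_\tau$, put $y^n(i)=\sum Z_\tau\xi_\tau^n(i)$. Note that $v_0^n(i)=\Theta_0^{\mathsf T}x_i$ and $w^n(i)=w_i$.

**Proposition 4.** *Let $y,y',\Gamma$ be tame, and suppose that only branches appear in $\Gamma$. For every $i$ of the appropriate type:*

*(a) $\mathbb E\langle y^n(i),y'^n(i)\rangle=\mathbb E\langle y,y'\rangle+O(\Lambda k/n)$, and $\mathbb E|y^n(i)|^4\le\Lambda k^2$.*

*(b) $\|(Ay^n)(i)-(\mathcal Ay)^n(i)\|^2\le\Lambda k/n$.*

*(c) $W_2^2(\Gamma^n(i),\Gamma)\le\Lambda k\,n^{-1/4}$.*

*(d) $\mathbb E\langle y^n(i),F(\Gamma^n(i))\rangle=\mathbb E\langle y,F(\Gamma)\rangle+O(\Lambda k\,n^{-1/4})$.*

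The proof is in Appendix C.

### 5.3 Completing the proof

Write $y\approx y'$ if $\|y-y'\|^2\le Ck/D$. For arrays this refers to a single row, whose law does not depend on the row. Lemma 1 gives

$$G_D\approx G,\qquad b_D\approx b,\qquad u_D\approx F(G_D),\qquad\alpha^{-1}\mathcal Au_D+\lambda b_D\approx0 .$$

Expanding the square and applying (a), (c) and (d), we obtain $u_D^n\approx F(G_D^n)$. Since $\mathcal Ab_D=g_D-Su_D$, part (b) gives

$$\|Ab_D^n-(g_D^n-Su_D^n)\|^2\le\Lambda k/n .\tag{9}$$

The identity $F(g,v_0,w)=\nabla_v\ell(g-SF,v_0,w)$ then shows that $\nabla_v\ell(Ab_D^n,v_0^n,w^n)\approx u_D^n$.

These relations survive multiplication by $A$. Indeed, $\|A\|_{\rm op}\le C$ outside an event of probability $e^{-cn}$, and that event is negligible by Hölder's inequality and the fourth moment bound in (a). Using (a) and (b) once more,

$$\alpha^{-1}A\,\nabla_v\ell(Ab_D^n,v_0^n,w^n)+\lambda b_D^n\approx\alpha^{-1}Au_D^n+\lambda b_D^n\approx0 .$$

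The left side is $\sqrt d\,\nabla\hat R_n(\Theta)$ at $\Theta=b_D^n/\sqrt d$. Strong convexity now gives

$$\sqrt d\,\hat\Theta\approx b_D^n,\qquad X\hat\Theta\approx g_D^n-SF(G_D^n),\qquad\mathbb E[\hat R_n(\Theta)-\min\hat R_n]\le Ck/D,$$

where $X$ has rows $x_i^{\mathsf T}$. The two Wasserstein bounds follow from (c), applied to $(b_D,t_0)$ and to $G_D$.

It remains to evaluate $\mathbb E\hat R_n(\Theta)$. The Moreau envelope $\mathcal M(g,v_0,w)=\ell(g-SF,v_0,w)+\frac12\langle F,SF\rangle$ has gradient $\nabla\ell(g-SF,v_0,w)$, which is $C$-Lipschitz. By Taylor's formula, for any $u'$,

$$\ell(g-Su',v_0,w)=\mathcal M-\tfrac12\langle u',Su'\rangle+O(|u'-F|^2).$$

Combining this with (9), (a) and (c),

$$\mathbb E\hat R_n(\Theta)=\mathbb E\mathcal M(G_D)-\tfrac12\mathbb E\langle u_D,Su_D\rangle+\tfrac\lambda2\|b_D\|^2+O(k/D).$$

The vector $G-G_D$ is centered and independent of $G_D$. The coordinates of $u-u_D$ and $b-b_D$ are orthogonal to those of $u_D$ and $b_D$, respectively. So removing the subscripts $D$ costs only second-order terms, of total size $O(k/D)$. The resulting expression is $\mathrm{Risk}(\ell)$. ∎

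## 6 Non-convex losses: Proof of Theorem 3

We again construct $h$ and set $\ell(v)=k\,h(v/\sqrt k)$. In this section, constants without subscripts are absolute.

**Step 1: A code that fits typical samples of size $n$.** Fix a small $\rho>0$ and let $r=\lceil C_\rho\log n\rceil$. Take a $\rho/2$-net of the unit sphere in $\mathbb R^r$ with at most $(6/\rho)^r$ points. Call a tuple $y=(y_1,\dots,y_n)$ of net points *admissible* if $|\langle y_i,y_j\rangle|\le2\rho$ for $i\ne j$. By Gaussian concentration and a union bound, with probability $1-o(1)$ the vectors $\tilde x_i=(x_{i1},\dots,x_{ir})/\sqrt r$ are each within $\rho$ of the corresponding entry of an admissible tuple.

Let $k=\lceil C_\rho nr\rceil$. For each admissible $y$, choose an independent uniformly random isometry $O_y:\mathbb R^r\to\mathbb R^k$. By another union bound, some choice makes all pairwise inner products in $\mathcal C=\{O_yy_i\}$ at most $2\rho$ in absolute value. Define

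$$h(v)=-\sum_{c\in\mathcal C}\chi_0(|v-c|/\rho),$$

where $\chi_0$ is smooth with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The summands have disjoint supports. So $-1\le h\le0$, $\nabla h(0)=0$, and the first two derivatives are bounded by $C_\rho$.

On the event above, the map $\Theta^{\mathsf T}x=O_y\tilde x$ has $|\Theta|=1$ and empirical risk $-1/2$. The minimum is never positive, so $\mathbb E\min\hat R_n\le-1/2+o(1)$.

**Step 2: Gaussian vectors miss the code.** Let $v,v'$ be independent copies of any centered Gaussian vector. Then $v_\theta=v\cos\theta+v'\sin\theta$ has the same law for every $\theta$.

Codewords are nearly orthonormal, so at most two of them lie within $2\rho$ of the plane spanned by $v,v'$. For each such $c$, the sinusoid $\langle v_\theta,c\rangle$ lies in $[1-2\rho,1+2\rho]$ on a set of $\theta$ of measure at most $C\sqrt\rho$. Averaging over $\theta$ gives $\mathbb Eh(v)\ge-C\sqrt\rho$.

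**Step 3: The limit at fixed $k$.** Any minimizer has $|\Theta|^2\le2$. Write $\Theta=U\operatorname{diag}(\sigma)V^{\mathsf T}$ with $\sigma_1\ge\dots\ge\sigma_k$. For fixed $(\sigma,V)$, the minimum of the average loss over $U$ concentrates as $n'\to\infty$, by Gaussian concentration. By a finite net over $(\sigma,V)$, it suffices to bound its expectation for each fixed pair.

Let $U$ be the minimizing frame. Add independent $N(0,\eta^2/d')$ noise to its entries, with $\eta=\alpha^{-1/4}$, and apply Gram–Schmidt to obtain $\bar U$. Each column moves by at most $\eta+o(1)$ in $L^2$. So the expected average loss changes by at most $C_\rho\eta+o(1)$.

By the capacity bound for the Gaussian channel, the first $a$ columns of $\bar U$ have mutual information at most $ad'/(2\eta^2)$ with the data. Let $Y=\bar U^{\mathsf T}x_I$ for a uniformly random index $I$. Since the samples are independent, convexity and data processing give

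$$\mathrm{KL}\big(\mathrm{Law}(Y_1,\dots,Y_a)\,\|\,N(0,I_a)\big)\le\frac a{2\alpha\eta^2}\qquad\text{for all }a\le k.$$

Let $\delta_a$ be the increments in $a$ of the left side. Talagrand's inequality [Tal96] states that $W_2^2(P,N(0,1))\le2\,\mathrm{KL}(P\|N(0,1))$. Applied to the successive conditional laws, it couples $Y$ with $\zeta\sim N(0,I_k)$ so that $\|Y_a-\zeta_a\|^2\le2\delta_a$. Since the $\sigma_a$ decrease, summation by parts gives

$$\sum_a\sigma_a^2\|Y_a-\zeta_a\|^2\le\frac{2}{\alpha\eta^2}=2\eta^2 .$$

With Step 2, this yields $\liminf\mathbb E\min\hat R_{n'}\ge-C\sqrt\rho-C_\rho\alpha^{-1/4}$. Choose $\rho$ small and then $\alpha$ large. ∎

## Appendix A The limit problem: Proof of Lemma 1

Let $W=\nabla_v^2\ell$ and $H=\partial_gF=(I+WS)^{-1}W$. The matrix $H$ is symmetric, with $0\preceq H\preceq LI$ and $HSH\preceq H$. So any solution of (1) satisfies

$$\frac{I}{\alpha(\lambda+L)}\preceq S\preceq\frac I{\alpha\lambda}.$$

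For such $S$ we have $\|(I+WS)^{-1}\|_{\rm op}\le C$. Hence $F$ is $C$-Lipschitz and $|F(0)|\le C\sqrt k$.

**Step 1: Existence.** Restrict $S$ to this interval, and impose $\|M\|_{\rm op}\le C$ and $\operatorname{Tr}K^2\le R$. Brouwer's theorem gives a fixed point of

$$(S,M,K^2)\mapsto\big(\alpha^{-1}(\lambda I+T)^{-1},\,-\alpha ST_0,\,\theta\alpha SQS\big),\qquad\theta=1\wedge\frac R{\operatorname{Tr}(\alpha SQS)} .$$

At the fixed point, Stein's lemma gives $\mathbb E\,ug^{\mathsf T}=TK^2-\lambda MM^{\mathsf T}$. Also $\operatorname{Tr}(SQ)\ge\operatorname{Tr}((\lambda I+T)K^2)$. Since $v=g-Su$, we get $\mathbb E\langle u,v\rangle\le-\lambda\|g\|^2$.

Convexity gives $\langle u,v\rangle\ge\langle\nabla_v\ell(0,v_0,w),v\rangle$, and $\|v\|\le C(\|g\|+\sqrt k)$. Therefore $\|g\|^2\le Ck$. For large $R$ this forces $\theta=1$. The same calculation shows $\|g\|^2+\|u\|^2\le Ck$ for every solution of (1).

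**Step 2: Realization and decay.** Choose $z^0\in J(\mathcal H_{\rm s}^k)$ with covariance $K^2$, and iterate

$$G^t=(z^t+Mv_0,v_0,w),\qquad u^t=F(G^t),\qquad z^{t+1}=-SJu^t .$$

By (1), all $G^t$ have the same law. So $u^t$ is a series of Wick powers of $G^t$ whose coefficients do not depend on $t$. Sizes add under Wick products, hence $\Pi_Du^t$ is determined by $\Pi_DG^t$. Since $J$ raises sizes by two, $\Pi_Dz^t$ is constant for $t\ge D$.

For $\rho\in(0,1)$, let $P_\rho$ multiply the component of size $j$ by $\rho^j$. Put $\Delta(y)=\mathbb E[y(y-P_\rho y)^{\mathsf T}]\succeq0$. The Wick series shows that

$$\Delta(u^t)=\mathbb E\operatorname{Cov}\big(F(G'+G'')\mid G'\big),$$

where $G',G''$ are independent centered Gaussians with covariances $\operatorname{Cov}G^t-\Delta(G^t)$ and $\Delta(G^t)$.

The matrix $\Delta(z^t,v_0,w)$ is block diagonal, with blocks $\Delta(z^t)$, $(1-\rho^2)I$ and $(1-\rho)I$. The Gaussian Poincaré inequality therefore gives

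$$\Delta(u^t)\preceq\mathbb E[H\Delta(z^t)H]+C(1-\rho)I .\tag{10}$$

Moreover $\Delta(z^{t+1})=\alpha S[(1-\rho^2)Q+\rho^2\Delta(u^t)]S$, and $\alpha\,\mathbb E[HSH]\preceq\alpha T\preceq\frac L{L+\lambda}S^{-1}$. Consequently

$$\operatorname{Tr}\big(S^{-1}\Delta(z^{t+1})\big)\le\frac L{L+\lambda}\operatorname{Tr}\big(S^{-1}\Delta(z^t)\big)+C(1-\rho)k .$$

Taking $\rho=1-1/(D+1)$ gives $\limsup_t\|z^t-\Pi_Dz^t\|^2\le Ck/D$. So $z^t$ converges in $L^2$ to some $z$ with $z=-SJu$. By (10), $\|u-\Pi_Du\|^2\le Ck/D$.

**Step 3: Stationarity.** For $b=Mt_0-Su^+$ we have $b^+=g$ and $b^-=-Su$, so $\mathcal Ab=v$. Stein's lemma gives $u^-=Tb+T_0t_0$. By (1),

$$\alpha^{-1}\mathcal Au+\lambda b=\alpha^{-1}u^++(\lambda I+T)b+T_0t_0=0 .$$

Thus $b$ is the unique minimizer of $\mathcal R$. Finally, $(b,t_0)$ is Gaussian with the same covariance as $(g,v_0)$. ∎

## Appendix B Tensor bounds: Proof of Lemma 3

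**Lemma 5.** *(i) Contract $Z$ and $Z'$ along at least one index, with each keeping at least one index. The result has $\flat$-norm at most $\|Z\|_\flat\|Z'\|_\flat$.*

*(ii) Fully contract $Z_1,\dots,Z_m$, where $m\ge3$, never pairing two indices of the same tensor. If cyclically consecutive tensors share an index, the result is at most $3k\prod_j\|Z_j\|_\flat$ in absolute value.*

*Proof.* (i) In any splitting of the remaining indices, some index of $Z$ and some index of $Z'$ lie on opposite sides, say input and output. The matrix then factors as $(Z'\otimes I)(Z\otimes I)$, where the contracted indices are outputs of $Z$ and inputs of $Z'$.

(ii) Cut one link between $Z_m$ and $Z_1$, and orient all other links from lower to higher $j$. Every tensor then has an input and an output. The contraction is the trace, in dimension at most $3k$, of a product of matrices $Z_j\otimes I$. ∎

**Derivatives of the loss.** Let $f$ be $\nabla_v\ell$ before smoothing, and let $\zeta_1,\zeta_2$ be independent standard Gaussians. For $0\le j<p$, integration by parts gives

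$$\nabla^p\nabla_v\ell(x)=(\sqrt2D)^{p-1}\,\mathbb E\Big[\nabla f\Big(x+\frac{\zeta_1+\zeta_2}{\sqrt2D}\Big)\otimes\mathrm{He}_j(\zeta_1)\otimes\mathrm{He}_{p-1-j}(\zeta_2)\Big].$$

Use this formula for a splitting that groups the output index with $j$ derivative indices. Cauchy–Schwarz and $\|\nabla f\|_{\rm op}\le L$ give

$$\|\nabla^p\nabla_v\ell\|_\flat\le L(\sqrt2D)^{p-1}\sqrt{p!}\le D^{Cp}.$$

**Derivatives of $F$.** Write $F=\nabla_v\ell\circ y$, where $y(x)=x-(SF(x),0,0)$. For $p\ge2$, the chain rule gives

$$(I+WS)\nabla^pF=\sum_{\pi:\,|\pi|\ge2}\nabla^{|\pi|}\nabla_v\ell\,\big[\nabla^{|B|}y:B\in\pi\big],$$

summed over partitions $\pi$ of $[p]$. Unrolling this recursion expresses $\nabla^pF$ as a sum over rooted trees with $p$ labeled leaves and no vertex with exactly one child. There are at most $(Cp)^{Cp}$ such trees, each with at most $2p$ edges. Lemma 5(i) yields $\|\nabla^pF\|_\flat\le D^{Cp}$.

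**Coefficients.** Let $|\tau|\le D$. If $\tau$ has no legs, then $|\mathbb E[u\xi_\tau]|\le\|u\|\,\|\xi_\tau\|\le D^{C(|\tau|+1)}\sqrt k$.

Otherwise, let $\beta_1,\dots,\beta_j$ be its branches that contain legs, and let $\tau_0$ be formed by the other branches. With $\hat G_\beta=\mathbb E[G\otimes\xi_\beta]$, Gaussian integration by parts gives

$$\mathbb E[u\otimes\xi_\tau]=\mathbb E\big[\xi_{\tau_0}\nabla^jF(G)\big]\big[\hat G_{\beta_1},\dots,\hat G_{\beta_j}\big].\tag{11}$$

A nonzero $\hat G_\beta$ is either a matrix of bounded norm, for the branches of $w$ and $v_0$, or equals $(-\alpha S\,\mathbb E[u\otimes\xi_{\tau'}],0,0)$, for $\beta=\tau'^{++}$. Also $\|\xi_{\tau_0}\|\le D^{C|\tau_0|}$.

By Lemma 5(i) and induction on the size, $\|\mathbb E[u\otimes\xi_\tau]\|_\flat\le D^{C'|\tau|}$. In the induction, the factor $D^{Cj}$ from $\nabla^jF$ is charged to the first edge or leg of each $\beta_l$. By (3), $u_D$ is tame, and hence so are the other three vectors. ∎

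## Appendix C Finite sample comparison: Proof of Proposition 4

### C.1 Counting patterns: parts (a) and (b)

Each moment below is a sum over labelings of several connected graphs rooted at $i$, of total size at most $CD$. Each graph is labeled injectively. Group the labelings by their *pattern*, that is, by which vertices share a label. There are at most $\Lambda$ patterns.

Suppose the quotient graph of a pattern has $e$ edges, counted with multiplicity, and $\nu$ non-root vertices. The sum of $\mathbb E\prod A$ over its labelings is at most $(n\vee d)^\nu d^{-e/2}e^{e/2}$. It vanishes unless every edge has even multiplicity. In that case $\nu\le e/2$, with equality only if the quotient is a tree with every edge covered exactly twice. Call such a pattern *tight*.

The non-tight patterns have total weight $O(\Lambda/n)$. A tight pattern has weight $\alpha^{\nu_{\rm s}}+O(\Lambda/n)$, where $\nu_{\rm s}$ counts its non-root vertices of type $\mathrm s$.

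The expectation over $\omega$ is a sum over at most $\Lambda$ pairings of legs. Paired legs have equal labels and, because we use Hermite tensors, belong to different graphs. Each pairing gives a full contraction of the coefficient tensors. This is the only place where $k$ enters. With two tensors, the contraction is at most $\Lambda k$ by Cauchy–Schwarz.

For (a), the tight patterns of two trees, together with their pairings, are exactly the isomorphisms in (2). The fourth moment bound follows from Gaussian hypercontractivity, since $y^n(i)$ has degree at most $D+2$.

For (b), expand $\sum_jA_{ij}\xi^n_\tau(j)$. The labelings that avoid $i$ give $\xi^n_{\tau^+}(i)$. Those that assign $i$ to a vertex $x$ give a sum $Y_x$ for the graph $\tau$ with an extra edge from its root $o$ to $x$, rerooted at $x$.

In a tight pattern for the second moment of $Y_x$, this graph has no cycle, so $x$ is adjacent to $o$ and the edge $xo$ is doubled. The other copy cannot use that edge. Hence $o$ has no further edges, and no legs if the pairing is to exist. Thus $Y_x$ is negligible unless $\tau=\tau'^+$ and $x$ is the root of $\tau'$.

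In that case, the three second moments formed from $Y_x$ and $\xi^n_{\tau'}(i)$ have the same tight patterns, up to pendant doubled edges. Each such edge contributes $c_*$. So $\|Z_\tau(Y_x-c_*\xi^n_{\tau'}(i))\|^2\le\Lambda k/n$, which proves (b).

### C.2 Removing a branch

We omit the argument $i$ from now on.

**Lemma 6.** *Let $\beta$ be a branch of $\tau$ that contains a leg, where $|\tau|\le D+2$. Let $Z$ have at least one index besides the legs of $\tau$, with $\|Z\|_\flat\le\Lambda$. Let $Z'$ be the contraction of $Z$ with $\mathbb E[\Gamma\otimes\xi_\beta]$ over the legs of $\beta$. There is a random tensor $\Xi$ such that*

$$\mathbb E_\omega\langle Z\xi^n_\tau,\Psi(\Gamma^n)\rangle=\mathbb E_\omega\langle\Xi,\nabla\Psi(\Gamma^n)\rangle$$

*for all smooth Lipschitz $\Psi$, and $\|\Xi-Z'\xi^n_{\tau\setminus\beta}\|^2\le\Lambda k/n$. Moreover $\|Z'\|_\flat\le D^{C|\beta|}\|Z\|_\flat$.*

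*Proof.* Choose a leg of $\beta$. In each labeling, integrate by parts in the noise vector carrying that leg. This defines $\Xi$ as a sum over a branch $\beta'$ of $\Gamma$, a leg of $\beta'$, and labelings of $\tau$ and $\beta'$ in which the two chosen legs have the same label. These two legs are removed from the Hermite tensors and contracted with each other.

If $\beta$ is a single leg, then so is $\beta'$, and $\Xi=Z'\xi^n_{\tau\setminus\beta}$ exactly. Suppose that $\beta$ is planted, and expand the squared distance.

In $\mathbb E|\Xi|^2$, the four coefficient tensors lie on a cycle: $Z$, the coefficient of $\beta'$, and their two counterparts from the second factor. In the cross term, the three tensors form a triangle. No tensor is contracted with itself. By Lemma 5(ii), every contraction is at most $\Lambda k$. So only tight patterns matter, up to $O(\Lambda k/n)$.

In a tight pattern, $\beta$ and $\beta'$ share a non-root vertex, and therefore share their root edge. No other graph uses that edge. Everything beyond it is covered exactly by $\beta$ and $\beta'$, so the pattern and pairing restrict to an isomorphism between them. By (2), summing over $\beta'$ and these isomorphisms replaces $Z$ by $Z'$. What remains is a tight pattern for two copies of $\tau\setminus\beta$. The three main terms therefore agree and cancel.

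The last claim follows from Lemma 5(i). ∎

### C.3 Gaussian approximation: parts (c) and (d)

Write $\Gamma=\Gamma_1+\Gamma_0$, where $\Gamma_1$ collects the branches with legs. The two parts are independent.

**Branches with legs.** Apply Lemma 6 to each branch of $\Gamma_1$, with $\Gamma_1$ in place of $\Gamma$. This gives a matrix $\Xi$ with

$$\mathbb E_\omega\langle\Gamma_1^n,\Psi(\Gamma_1^n)\rangle=\mathbb E_\omega\langle\Xi,\nabla\Psi(\Gamma_1^n)\rangle,\qquad\|\Xi-\Sigma\|^2\le\Lambda k/n,\qquad\Sigma=\operatorname{Cov}\Gamma_1 .$$

Condition on $A$. Let $X_t=\sqrt t\,\Gamma_1^n+\sqrt{1-t}\,\Gamma_1+\theta\zeta$, with independent summands and $\zeta$ standard Gaussian. For test functions $\phi$,

$$\frac d{dt}\mathbb E\phi(X_t)=\frac12\mathbb E\langle\Xi-\Sigma,\nabla^2\phi(X_t)\rangle=\frac1{2\theta}\mathbb E\langle(\Xi-\Sigma)\zeta,\nabla\phi(X_t)\rangle .$$

The Benamou–Brenier bound [BB00] states that $\frac d{dt}\mathbb E\phi(X_t)=\mathbb E\langle Y_t,\nabla\phi(X_t)\rangle$ for all $\phi$ implies $W_2(X_0,X_1)\le\int_0^1\|Y_t\|\,dt$. Removing the term $\theta\zeta$ costs $C\theta\sqrt k$. Taking $\theta=n^{-1/4}$, we can realize $\Gamma_1$ independently of $A$ with

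$$\|\Gamma_1^n-\Gamma_1\|^2\le\Lambda k\,n^{-1/2}.\tag{12}$$

**Branches without legs.** Let $\xi$ be the vector of the scalars $\xi_\beta$, over legless branches of size at most $D+2$, and let $\xi^n$ be its finite version. It depends only on $A$.

In a tight pattern, each root edge is used by exactly two isomorphic branches from different factors. So joint moments of legless trees of total size at most $CD$ obey Wick's formula up to $O(\Lambda/n)$. In particular, if $\tau_0$ is legless and $\xi_{\tau_0}=P(\xi)$ is its Wick polynomial, then

$$\|\xi^n_{\tau_0}-P(\xi^n)\|^2\le\Lambda/n .\tag{13}$$

Given the entries of $A$ not incident to $i$, the vector $\xi^n$ is exactly $N(0,\hat\Sigma_0)$ for a random matrix $\hat\Sigma_0$. The moments $\mathbb E(\xi^n_\beta)^2$ and $\mathbb E(\xi^n_\beta)^4$ control its diagonal, and then $\mathbb E(\xi^n_\beta\xi^n_{\beta'})^2$ controls the other entries. This gives $\|\hat\Sigma_0-\Sigma_0\|^2\le\Lambda/n$, where $\Sigma_0=\operatorname{Cov}\xi\succeq I/\Lambda$. By Pinsker's inequality,

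$$d_{\rm TV}(\xi^n,\xi)\le\Lambda n^{-1/2}.\tag{14}$$

Part (c) follows from (12), a maximal coupling in (14), and the fourth moment bound in (a).

**Proof of (d).** Fix a term $Z_\tau\xi_\tau$ of $y$, with $j$ branches containing legs and legless remainder $\tau_0$. Apply Lemma 6 successively with $\Psi=F,\nabla F,\dots,\nabla^{j-1}F$. The sizes of the removed branches sum to at most $D+2$, so every intermediate tensor has $\flat$-norm at most $\Lambda$. By Lemma 3,

$$\mathbb E\langle Z_\tau\xi^n_\tau,F(\Gamma^n)\rangle=\mathbb E\big[\xi^n_{\tau_0}\,\phi(\Gamma^n)\big]+O(\Lambda kn^{-1/2}),\qquad\phi(x)=\langle Z^{(j)},\nabla^jF(x)\rangle,$$

where $Z^{(j)}$ is the final tensor. The function $\phi$ is $\Lambda\sqrt k$-Lipschitz, and $|\phi(0)|\le\Lambda k$.

Now use (12), (13) and (14) in turn, each with Cauchy–Schwarz. The expectation on the right becomes $\mathbb E[\xi_{\tau_0}\phi(\Gamma)]+O(\Lambda kn^{-1/4})$. By Gaussian integration by parts, as in (11), $\mathbb E[\xi_{\tau_0}\phi(\Gamma)]=\mathbb E\langle Z_\tau\xi_\tau,F(\Gamma)\rangle$. Summing over $\tau$ proves (d). ∎
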